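# An Exponential Lower Bound for Solution Maps of the Generalized Linear Complementarity Problem with the Row P-Property

Claude

*Autonomous unpublished manuscript*

Abstract—**We ask how stably a solution of the generalized linear complementarity problem (GLCP) can be chosen as a function of its right-hand side. The $m\times n$ matrices $M,N$ are assumed to have the row P-property, with $\operatorname{rank}[M,N]=m$. If $m\ge n-1$, some choice has a Lipschitz constant that is polynomial in $n$ and in the conditioning of the data. For all large $m$ and all $n\ge m+2$, we construct integer data of bounded norm for which every choice has Lipschitz constant at least $2^{cm}$, where $c>0$ is absolute. Yet all generalized Jacobians of the Fischer reformulation of these problems have right inverses of norm $O(m)$. For these data and right-hand side zero, every enlargement of the reformulation to a square Lipschitz system is singular or exponentially close to singular at the zero solution. For $m=n-2$ and polynomially conditioned data, we prove a matching upper bound $2^{O(n)}$.**

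Keywords- GLCP; row P-property; solution map; Lipschitz constant; lower bound

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$ and $q\in R^m$, the GLCP asks for $x,y\in R^n$ with

$$Mx-Ny=q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

Li and Zhou ([1]) also allow a free term $Qz$ in the equation. Our examples do not need it, and we omit it throughout.

The damped Gauss-Newton method of [1] is applied to a nonsmooth system $\Psi=0$ equivalent to (1). Theorem 4.1 of [1] shows that every $V\in\partial\Psi$ has full row rank if $M,N$ have the row P-property and $\operatorname{rank}[M,N]=m$. The local analysis in [1, (13)] then uses a bound on $(V^TV+\lambda I)^{-1}$ as $\lambda\to0$. Such a bound requires $V$ to be square, that is, $m=n$.

It is therefore natural to try to strengthen the rank theorem. Can one append equations so that the system becomes square, with comparable conditioning? A weaker request is for a *solution map*, which assigns one solution to each $q$, with a moderate Lipschitz constant.

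For square P-matrix problems the solution is unique and Lipschitz in $q$ (Mangasarian and Shiau, [2]). Chen and Xiang ([3]) give constants of the kind used below. For rectangular Lipschitz systems whose generalized Jacobians have full row rank, Pourciau ([4]) proves local solvability. Arutyunov, Izmailov and Zhukovskiy ([5]) construct continuous solution maps for such systems, and theirs is the closest earlier work. Solvability of underdetermined absolute value equations is studied in [6]. Denkowski ([7]) considers subspaces transversal to the kernels of all generalized Jacobians, which amounts to appending linear equations. We know of no earlier result that separates the best Lipschitz constant of a solution map of (1) from the conditioning of the data.

In this paper, we show that the gap can be exponential, and we determine how many missing equations this takes. The table lists our bounds on the best Lipschitz constant $L(M,N)$ under the hypotheses of [1]. The numbers $\sigma$, $\Lambda$ and $\kappa=\Lambda/\sigma$ measure conditioning and are defined in Section II.

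| Format | Bound |
|---|---|
| $m=n$ | $L\le1/\sigma$ (classical) |
| $m=n-1$ | $L\le16\sqrt n\,\kappa/\sigma$ |
| $m=n-2$ | $L\le2^{2n+11}\sqrt n\,\kappa^4/\sigma$ |
| $m\le n-2$, $m$ large | $L\ge2^{cm}$ for some pair with $\Lambda\le C$, $\sigma\ge c/m$ |

In our examples the solution sets are connected and are $O(m)$-Lipschitz in $q$ for the Hausdorff distance. The loss arises only when one solution must be selected from each set. The bounds concern stability, not iteration counts, and the constant $c$ that we obtain is very small.

The construction has three known ingredients. They are the 3-increasing sequences of 4-tuples that Gowers and Long ([8]) give in their work on a problem of Loh, a $3\times4$ sign pattern that forces full row rank (an L-matrix, see [9]), and repeated tent maps (as in [10]).

We use the following notation. The norm $\|\cdot\|$ is Euclidean, $w^\pm=\max\{\pm w,0\}$, $u\circ v$ is the componentwise product, and $e=(1,1,1,1)^T$. For a matrix $A$ with $m$ rows, $\sigma_m(A)=\min_{\|\mu\|=1}\|A^T\mu\|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

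## II. EQUIVALENT STATEMENTS OF GLCP

The solutions of (1) are exactly the pairs $(w^+,w^-)$ for which

$$F(w):=Mw^+-Nw^-=q .$$

The map $w\mapsto(w^+,w^-)$ changes distances by a factor between $1/\sqrt2$ and $1$. So we define a *solution map* to be any $s:R^m\to R^n$ with $F(s(q))=q$ for all $q$. We let $L(M,N)$ be the infimum of the Lipschitz constants of such maps. Put

$$\mathcal A=\{MD+N(I-D): D\text{ diagonal},\ 0\le D_{ii}\le1\},$$

$$\sigma=\min_{A\in\mathcal A}\sigma_m(A),\qquad \Lambda=\max_{A\in\mathcal A}\|A\|,\qquad\kappa=\Lambda/\sigma .$$

The system used in [1] is $\Psi(x,y)=(Mx-Ny-q,\ \Phi(x,y))$, where $\Phi_i(x,y)=\sqrt{x_i^2+y_i^2}-x_i-y_i$. The pair $M,N$ has the *row P-property* if $(M^T\mu,N^T\mu)\ne0$ implies $(M^T\mu)_i(N^T\mu)_i>0$ for some $i$.

**Theorem 2.1** The pair $M,N$ has the row P-property and $\operatorname{rank}[M,N]=m$ if and only if $\sigma>0$. In that case $m\le n$, and every $V\in\partial\Psi(x,y)$, at every point, has a right inverse of norm at most $3+(1+4\Lambda)/\sigma$.

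Proof: For a given $\mu$, some $A\in\mathcal A$ has $A^T\mu=0$ exactly when $(M^T\mu)_i(N^T\mu)_i\le0$ for all $i$. This gives the equivalence, and $\sigma>0$ forces $m\le n$.

Each $V$ has block rows $(M,-N)$ and $(\operatorname{diag}a,\operatorname{diag}b)$ with $(a_i+1)^2+(b_i+1)^2\le1$ (see [11]). Hence $a_i,b_i\le0$ and $|a_i+b_i|\ge1/2$. Given $(r,r')$, set $v_i=r_i'/(a_i+b_i)$ and $D_{ii}=b_i/(a_i+b_i)$. Let $u$ be the least-norm solution of

$$(MD+N(I-D))u=r-(M-N)v .$$

Then $V$ maps $(Du+v,\,-(I-D)u+v)$ to $(r,r')$. The bound follows from $\|v\|\le2\|r'\|$ and $\|u\|\le(\|r\|+4\Lambda\|r'\|)/\sigma$. ∎

## III. SOME DEFINITIONS AND BASIC RESULTS

**Definition 3.1** A continuous map $H:R^p\to R^m$ is *$(\sigma,\Lambda)$-regular with $J$ pieces* if the following holds. The space $R^p$ is covered by $J$ closed convex polyhedra, on each of which $H$ agrees with an affine map. Every $B$ in the convex hull $\mathcal B$ of the linear parts satisfies $\sigma_m(B)\ge\sigma>0$ and $\|B\|\le\Lambda$.

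For such a map, $H(u)-H(u')\in\mathcal B(u-u')$. The map $F$ is an example, with $2^n$ pieces, whenever $\sigma>0$. The next lemma is of a standard type (compare [4], [5]).

**Lemma 3.1** If $H$ is $(\sigma,\Lambda)$-regular, each set $Z(q)=H^{-1}(q)$ is nonempty and connected, and

$$\operatorname{dist}(u,Z(q))\le2\|H(u)-q\|/\sigma .$$

If $p=m$, then $H$ has a $(1/\sigma)$-Lipschitz inverse.

Proof: Let $v(r)$ be the least-norm element of $\{B^Tr:B\in\mathcal B\}$. It is continuous in $r$, and it satisfies $\|v(r)\|\ge\sigma\|r\|$ and $r^TBv(r)\ge\|v(r)\|^2$ for all $B\in\mathcal B$. Put $r=H(u)-q$, $u'=u-v(r)/\Lambda^2$ and $r'=H(u')-q$. Then $\|r'\|^2\le\|r\|^2-\|v(r)\|^2/\Lambda^2$, and so

$$\|r'\|^2\le(1-\kappa^{-2})\|r\|^2,\qquad \|u'-u\|\le2(\|r\|-\|r'\|)/\sigma .$$

Thus the iterates of the continuous map $u\mapsto u'$ converge locally uniformly to a retraction of $R^p$ onto $Z(q)$. It moves $u$ by at most $2\|r\|/\sigma$. If $p=m$, we also have $\|H(u)-H(\tilde u)\|\ge\sigma\|u-\tilde u\|$. ∎

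**Definition 3.2** A *program* with inputs $w_1,\dots,w_p$ is a list of equations

$$w_k=\sum_{j<k}(a_{kj}w_j+b_{kj}w_j^+)+q_{k-p},\qquad k=p+1,\dots,n. \tag{2}$$

The numbers $q_{k-p}$ are its *constants*. A *linearization* is obtained by deleting the constants and replacing each $w_j^+$ by $\delta_jw_j$, with arbitrary $\delta_j\in[0,1]$. We mark the variables of a linearization with dots.

The difference of two runs of a program with the same constants is a run of some linearization. Programs can compute $|a|=2a^+-a$, $\max\{a,b\}=b+(a-b)^+$ and $\min\{a,b\}=a-(a-b)^+$. A linearization turns a maximum or a minimum into a convex combination of its arguments.

Let $s_1^T,s_2^T,s_3^T$ be the rows of

$$S=\begin{pmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.$$

Then $SS^T=4I$ and $Se=0$. Fix $\varepsilon=2^{-15}$. The next lemma gives short monotone programs that vanish on many translates of a set which only a very long curve can cover.

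**Lemma 3.2** Let $d\ge1$. There are programs $\Gamma_i(\zeta,\rho)$, $i=1,2,3$, with inputs $\zeta\in R^4$, $\rho\in R$ and $O(d)$ equations, whose constants depend linearly on a parameter $T$. For each $T>0$ there is a set $Y\subset[0,T/8]^4$. With $P=2^{2-d}\rho$, they have the following properties.

(a) $Y$ consists of $2^{16d}$ points at mutual distances at least $2^{-15d}T$.

(b) $\Gamma_i(z+jPe,\rho)=0$ whenever $z\in Y$, $j\in\{0,\dots,2^d-1\}$ and $0<T\le4P$.

(c) Every linearization has the form $\dot\Gamma_i=(\pi+\varepsilon e)^T(s_i\circ\dot\zeta)+\chi\dot\rho$, where $\pi$ is a probability vector and $|\chi|\le8$. In particular, $\Gamma_i(\zeta+v,\rho)>\Gamma_i(\zeta,\rho)$ if $s_i\circ v\ge0$ and $v\ne0$.

Proof: *The set.* We use the case $r=4$, $s=3$ of the construction in [8, Proposition 1.12]. To a string of four base-16 digits, assign the vector whose $j$-th coordinate is the three-digit number left after deleting the $j$-th digit. If two strings first differ in position $j$, the larger string has the larger value in each of the other three coordinates. So we obtain a set $\mathcal D\subset\{0,\dots,2^{12}-1\}^4$ of $2^{16}$ vectors. The difference of any two of them has three coordinates that are all at least $1$ or all at most $-1$.

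Let $\beta=2^{15}$, $X_0=\{0\}$ and $X_r=X_{r-1}+\beta^{r-1}\mathcal D$. Then $X_r$ consists of $2^{16r}$ integer points of $[0,\beta^r/8]^4$. Put $h=\beta^{-d}T$ and $Y=hX_d$. This proves (a).

*Removing digits.* Fix $i$, and let $Bv=s_i\circ v+\varepsilon(s_i^Tv)e$. The vector $s_i$ takes both signs on any three coordinates. Also $\varepsilon|s_i^T(a-a')|\le1/2$ for $a,a'\in\mathcal D$. Hence

$$\min_l\,(B(a-a'))_l\le-1/2\qquad(a\ne a'\in\mathcal D). \tag{3}$$

For $r=1,\dots,d$, define $\psi_r:R^4\to R^4$ by

$$\psi_r(u)_j=\max_{a'\in\mathcal D}\ \min\Big\{(u-h\beta^{r-1}Ba')_j,\ \min_l(u-h\beta^{r-1}Ba')_l+\tfrac14h\beta^{r-1}\Big\}.$$

Let $u=hB(z+\beta^{r-1}a)$ with $z\in X_{r-1}$ and $a\in\mathcal D$. Any two coordinates of $Bz$ differ by at most $\beta^{r-1}/4$, so the term with $a'=a$ equals $h(Bz)_j$. By (3), every other term is at most

$$h\max_l(Bz)_l-\tfrac14h\beta^{r-1}\le h(Bz)_j .$$

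Thus $\psi_r(u)=hBz$. Applying $\psi_d,\dots,\psi_1$ in turn therefore sends $BY$ to $0$.

*Removing translations.* Split the four indices into two pairs $(l,l')$ with $(s_i)_l=1$ and $(s_i)_{l'}=-1$. Let $\Pi_\lambda$ act on both pairs by

$$(u_l,u_{l'})\mapsto(\min\{u_l,u_{l'}+\lambda\},\ \max\{u_{l'},u_l-\lambda\}).$$

It preserves $u_l+u_{l'}$, and it replaces the half-difference $t=(u_l-u_{l'})/2$ by $\min\{t,\lambda-t\}$. Apply it successively with $\lambda=2^dP,2^{d-1}P,\dots,P$. This replaces any $t\in[0,2^dP]$ by its distance to the integer multiples of $P$.

The vector $B(z+jPe)=Bz+jPs_i$ has half-differences $jP+(z_l+z_{l'})/2$. Under the assumptions of (b), $0\le(z_l+z_{l'})/2\le P/2$. So this vector is sent to $Bz$.

*The program.* Compute the thresholds $\lambda$ from $2^dP=4\rho$ by successive halving. Apply to $B\zeta$ the $d+1$ maps $\Pi_\lambda$ and then $\psi_d,\dots,\psi_1$. Let $\Gamma_i$ be the first coordinate of the result. This proves (b).

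We call these $2d+1$ maps *stages*. Each stage needs a bounded number of equations. Its linearization multiplies $\dot u$ by a row-stochastic matrix and, in the case of $\Pi_\lambda$, adds a vector of maximum norm at most $|\dot\lambda|$. The numbers $|\dot\lambda|$ sum to at most $8|\dot\rho|$, and $\pi^TBv=(\pi+\varepsilon e)^T(s_i\circ v)$ for a probability vector $\pi$. This proves (c). ∎

## IV. THE EXAMPLE AND ITS RANK CONDITION

Fix $d\ge7$. We define a program with the five inputs $\xi\in R^3$ and $t_1,t_2\in R$. Its constants depend on a parameter vector

$$\mathbf p=(T,\gamma,\theta,\alpha_{10},\alpha_{11},\alpha_{20},\alpha_{21}).$$

For $i\in\{1,2,3\}$, $k\in\{1,2\}$ and $\nu\in\{0,1\}$, it computes

$$\begin{aligned}
\eta_i^1&=\gamma+(\xi_i-\gamma)^+,\qquad \eta_i^2=\xi_i-(\xi_i-\gamma)^+,\\
\rho_k&=1+|t_{3-k}|,\qquad P_k=2^{2-d}\rho_k,\\
\zeta^{k\nu}&=\tfrac14S^T\eta^k+\big(t_k+2\rho_k-\nu\min\{\theta,8P_k\}\big)e,\\
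g_i^{k\nu}&=\eta_i^k-\tfrac18\Gamma_i(\zeta^{k\nu},\rho_k),\\
o_i&=\xi_i-\max\Big\{-T,\ \max_{k,\nu}\min\{g_i^{k\nu},\alpha_{k\nu}\}\Big\}.
\end{aligned} \tag{4}$$

The same variable $\xi_i-\gamma$ is used for $\eta_i^1$ and $\eta_i^2$. The number $P_k$ is computed by successive halving.

Let $n_d\le Cd$ be the number of variables. To the $n_d-5$ equations (2) of this program, we add $o_1=o_2=o_3=0$. With $w=x-y$ and $w^+=x$, these equations form a GLCP with $n_d-2$ rows and right-hand side $q(\mathbf p)$. Its matrices $M_d,N_d$ do not depend on $\mathbf p$, and their entries lie in a fixed finite set of dyadic rationals. The elements of $\mathcal A$ are the matrices of the linearized equations.

The constants in a stage $\psi_r$ are bounded multiples of $\beta^{r-d}T$. Elsewhere the parameters occur in boundedly many constants. So there is an absolute constant $C_1$ with

$$\|q(\mathbf p)-q(\mathbf p')\|\le C_1\|\mathbf p-\mathbf p'\|_\infty . \tag{5}$$

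**Theorem 4.1** The pair $M_d,N_d$ has $\Lambda\le C$ and $\sigma\ge c/n_d$. In particular, it has the row P-property and $[M_d,N_d]$ has full row rank.

Proof: Each $A\in\mathcal A$ has bounded entries, and boundedly many nonzero entries in each row and column. Thus $\Lambda\le C$.

Fix a linearization, and let $G$ be the $3\times5$ matrix that maps $(\dot\xi,\dot t)$ to $\dot o$. We first show that

$$\sigma_3(G)\ge\varepsilon/16. \tag{6}$$

There is $a\in[0,1]^3$ with $\dot\eta^1=a\circ\dot\xi$ and $\dot\eta^2=\dot\xi-a\circ\dot\xi$. Put $\tau^k=\frac14S^T\dot\eta^k+\dot t_ke$, so that $\dot\eta_i^k=s_i^T\tau^k$. We have $\dot\zeta^{k\nu}=\tau^k+\chi'\dot t_{3-k}e$ with $|\chi'|\le3$. By Lemma 3.2(c),

$$\dot g_i^{k\nu}=\sum_{l=1}^4\Big(1-\frac{\pi_l+\varepsilon}8\Big)(s_i)_l\,\tau_l^k+\chi''\dot t_{3-k},\qquad|\chi''|\le\frac{11}8 .$$

It follows that

$$|\dot o_i-\dot\xi_i|\le\max_{k=1,2}\Big\{(1-\varepsilon/8)\|\tau^k\|_1+2|\dot t_{3-k}|\Big\}. \tag{7}$$

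Let $\dot\xi\in\{-1,1\}^3$. We claim that some $\dot t$ with $\|\dot t\|\le1/4$ makes the right side of (7) at most $1-\varepsilon/8$. That side is jointly convex in $(a,\dot t)$, so it suffices to treat $a\in\{0,1\}^3$.

- If the entries of $a$ are not all equal, take $\dot t=0$. Each $\tau^k$ is then $\pm s_i/4$ or $(\pm s_i\pm s_j)/4$ with $i\ne j$, and so $\|\tau^k\|_1=1$.
- Otherwise $\dot\eta^k=\dot\xi$ and $\dot\eta^{3-k}=0$ for one $k$. Take $\dot t_k=\dot\xi_1\dot\xi_2\dot\xi_3/4$ and $\dot t_{3-k}=0$. The columns of $S$ are the four sign vectors with product $1$, and $S^TS+ee^T=4I$. Hence $\tau^k$ is a signed coordinate vector and $\tau^{3-k}=0$. The two terms of the maximum in (7) are $1-\varepsilon/8$ and $1/2$.

This proves the claim. Given a unit vector $\mu\in R^3$, choose the signs so that $\mu_i\dot\xi_i=|\mu_i|$. Then $\mu^T\dot o\ge\varepsilon/8$ and $\|(\dot\xi,\dot t)\|\le2$, which proves (6).

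Next, change one input of the linearization by $1$, or add $1$ to the right side of one of its equations. We show that every variable changes by at most $C$. Apart from boundedly many equations, the program consists of boundedly many halving chains and twelve chains of stages. Changes decay geometrically along a halving chain. So the terms that enter a chain of stages have bounded total maximum norm: they come from its first vector, from its thresholds, and from the perturbed equation. The stages pass these terms on by row-stochastic matrices, which do not increase that norm. Each remaining variable is obtained from those already bounded through boundedly many equations.

Now let $A\in\mathcal A$ and a right-hand side $r$ be given. Set the inputs to zero and solve the first $n_d-5$ equations of $Aw=r$ by forward substitution. This gives a vector of maximum norm at most $C\|r\|_1$. By (6), an input of norm at most $C\|r\|_1$ corrects the last three equations. The resulting solution has $\|w\|_\infty\le C\|r\|_1$, so $\|w\|\le Cn_d\|r\|$. Thus $\sigma\ge c/n_d$. ∎

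## V. THE LOWER BOUND

**Theorem 5.1** There are absolute constants $c,C>0$ with the following property. For all sufficiently large $m$ and all $n\ge m+2$, there are integer matrices $M,N\in R^{m\times n}$ with the row P-property and $\operatorname{rank}[M,N]=m$ such that

$$\Lambda\le C,\qquad\sigma\ge c/m,\qquad L(M,N)\ge2^{cm}.$$

Proof: We first prove that $L(M_d,N_d)\ge c2^d$ for large $d$. We join two right-hand sides by two short paths, and show that along one of them a vector computed from the selected solution must visit all of $Y$.

Let $s$ be an $L$-Lipschitz solution map. We may assume that $L\le2^d/(288C_1)$. All quantities in (4) are evaluated at $s(q(\mathbf p))$, so they are continuous functions of $\mathbf p$.

*Step 1. Choice of scale.* Let $\bar t$ be the value of $(t_1,t_2)$ at $\mathbf p=0$. Choose $k$ with $|\bar t_k|\le|\bar t_{3-k}|$, and put $\bar\rho=1+|\bar t_{3-k}|$. Fix

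$$T=2^{2-d}\bar\rho,\qquad\gamma=(-1)^kT,\qquad\alpha_{3-k,0}=\alpha_{3-k,1}=-T .$$

From now on we drop the index $k$. The remaining parameters $(\alpha_0,\alpha_1,\theta)$ will range over $[-T,T]^2\times[0,9T]$. By (5), $s(q(\mathbf p))$ stays within $9C_1LT\le\bar\rho/8$ of $s(q(0))$. Hence

$$\tfrac78T\le P\le\tfrac98T,\qquad|t|\le\tfrac97\rho . \tag{8}$$

The equations $o_i=0$ give $|\xi_i|\le T$. Therefore $\eta=\xi$, and

$$\xi_i=\max\big\{-T,\ \min\{g_i^0,\alpha_0\},\ \min\{g_i^1,\alpha_1\}\big\},\qquad g_i^\nu=\xi_i-\tfrac18\Gamma_i(\zeta^\nu,\rho). \tag{9}$$

Write $\zeta^\nu=\frac14S^T\xi+\omega_\nu Pe$, where

$$\omega_\nu=\big(t+2\rho-\nu\min\{\theta,8P\}\big)/P .$$

By (8), $\frac5{28}2^d\le\omega_0\le\frac{23}{28}2^d$. Since $d\ge7$, we get

$$22\le\omega_0\le2^d-22,\qquad\omega_0-8\le\omega_1\le\omega_0 . \tag{10}$$

*Step 2. Two paths.* For $\nu=0,1$, define path $\nu$ from $(\alpha_0,\alpha_1,\theta)=(T,T,0)$ to $(T,T,9T)$ as follows. Keep $\alpha_\nu=T$. First lower $\alpha_{1-\nu}$ to $-T$, then raise $\theta$ to $9T$, and then raise $\alpha_{1-\nu}$ back to $T$. The path has length $13T$. Since $8P\le9T$, at each of its points

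$$\alpha_{1-\nu}=-T\quad\text{or}\quad\zeta^0-\zeta^1\in\{0,\,8Pe\}. \tag{11}$$

Because $s$ is single-valued, both paths start at one solution and end at one solution. At the start $\omega_0-\omega_1=0$, and at the end $\omega_0-\omega_1=8$. So for some $\nu$, the initial and final values of $\omega_\nu$ differ by at least $4$.

Fix this $\nu$. Choose an integer $j$ between those two values, at distance greater than $1$ from both. By (10), the integers $j$ and $j\pm8$ belong to $\{0,\dots,2^d-1\}$. Along path $\nu$, consider the curve

$$v=\zeta^\nu-jPe=\tfrac14S^T\xi+(\omega_\nu-j)Pe .$$

*Step 3. The curve $v$ passes through every $z\in Y$.* We have

$$\|\tfrac14S^T\xi-z\|_\infty\le\tfrac34T+\tfrac18T\le P .$$

So all coordinates of $v-z$ are positive at one end of the path, and all are negative at the other. Let $K$ be the set of vectors in $R^4$ with at least three positive coordinates. The sets $K$ and $-K$ are open and disjoint. Hence at some point of the path, $u=v-z$ lies in neither.

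At that point, two coordinates of $u$ are nonnegative and the other two are nonpositive. Thus $s_i\circ u\ge0$ or $s_i\circ u\le0$ for some $i$. We also have

$$\zeta^\nu=z+jPe+u,\qquad\xi_i=s_i^Tz+s_i^Tu,\qquad|s_i^Tz|\le T/4 .$$

Suppose that $u\ne0$.

If $s_i\circ u\le0$, then $\xi_i<T=\alpha_\nu$. Lemma 3.2(b),(c) gives $\Gamma_i(\zeta^\nu,\rho)<0$, so $g_i^\nu>\xi_i$. The maximum in (9) then exceeds $\xi_i$, a contradiction.

If $s_i\circ u\ge0$, then $\xi_i>-T$, and the same lemma gives $g_i^\nu<\xi_i$. By (11), either $\alpha_{1-\nu}=-T$, or $\zeta^{1-\nu}=z+j'Pe+u$ with $j'\in\{j,j\pm8\}$. In the second case $g_i^{1-\nu}<\xi_i$ as well. In both cases the maximum in (9) is less than $\xi_i$, again a contradiction.

Therefore $u=0$.

*Step 4. Comparison of lengths.* By Step 3 and Lemma 3.2(a), the curve $v$ has length at least

$$(2^{16d}-1)2^{-15d}T\ge2^{d-1}T .$$

On the other hand, $jP=j2^{2-d}\rho$ with $0\le j2^{2-d}\le4$. So $v$ is a $C$-Lipschitz function of $(\xi,t_1,t_2,\theta)$, and by (5) its length is at most $C(L+1)T$. Hence $L\ge c2^d$ for large $d$.

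*Step 5. Other formats.* Given a large $m$, take the largest $d$ with $n_d-2\le m$. Then $d\ge cm$. Form the direct sum of $M_d,N_d$ with an identity pair to reach $m$ rows, and append zero columns to reach $n$ columns. The bounds on $\Lambda$ and $\sigma$ from Theorem 4.1 persist. A solution map of the new pair gives one of $M_d,N_d$ by restriction and projection, with no larger Lipschitz constant. Finally, multiplication by a fixed power of $2$ makes the data integral and changes all bounds by constant factors. ∎

Theorem 5.1 applies to every rule that returns one solution for each $q$, including any convergent iterative method with any rule for its starting point. We next show that full row rank in [1, Theorem 4.1] cannot be improved to nonsingularity with a subexponential bound by enlarging the system.

**Corollary 5.1** Let $M,N$ be as in Theorem 5.1, and let $q=0$. Every element of $\partial\Psi$ has a right inverse of norm $O(m)$. However, let $r\ge0$, and let $E:R^{2n+r}\to R^{n-m+r}$ be any map that is Lipschitz near $0$ with $E(0)=0$. Form the square system

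$$\Theta(x,y,z)=(\Psi(x,y),\ E(x,y,z)).$$

Then $\partial\Theta(0)$ contains a matrix whose least singular value is at most $\sqrt2\cdot2^{-cm}$.

Proof: The first assertion follows from Theorem 2.1. Suppose that all matrices in $\partial\Theta(0)$ have least singular value greater than $\sigma_1>0$. Clarke's inverse function theorem ([12, Theorem 7.1.1]) states that a locally Lipschitz map is a local homeomorphism at a point where all its generalized Jacobians are nonsingular. The set $\partial\Theta(0)$ is convex and compact. So upper semicontinuity and the mean value theorem ([12, Propositions 2.6.2 and 2.6.5]) show that $\Theta^{-1}$ is $(1/\sigma_1)$-Lipschitz near $0$.

For small $q'$, let $(x,y,z)=\Theta^{-1}(q',0,0)$ and $s(q')=x-y$. Then $F(s(q'))=q'$, $s(0)=0$, and $s$ is $(\sqrt2/\sigma_1)$-Lipschitz. Since $F$ is positively homogeneous, the maps $q'\mapsto js(q'/j)$, $j=1,2,\dots$, have the same properties on balls that exhaust $R^m$. By the Arzelà-Ascoli theorem, a subsequence converges to a solution map. Thus $\sqrt2/\sigma_1\ge2^{cm}$ for every such $\sigma_1$, and the assertion follows by compactness of $\partial\Theta(0)$. ∎

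## VI. SHARPNESS OF THE LOWER BOUND

In this section, we show that two missing equations are necessary, and that for $m=n-2$ the growth is at most exponential.

**Lemma 6.1** Let $H:R^{m+1}\to R^m$ be $(\sigma,\Lambda)$-regular with $J$ pieces, and let $H(0)=0$. Then $H$ has a right inverse $g$ with $g(0)=0$ and Lipschitz constant at most $14J^2\kappa^3/\sigma$, where $\kappa=\Lambda/\sigma$.

Proof: *Orientation.* For $B\in\mathcal B$, let $k(B)$ be the unit kernel vector that gives a positive determinant when appended to $B$ as a last row. It depends continuously on $B$. Let $\mathcal C$ be the closed cone of all nonnegative multiples of these vectors. We claim that

$$\|u\|\le\kappa\|u+v\|\qquad(u,v\in\mathcal C). \tag{12}$$

Suppose not, and let $u,v$ be nonnegative multiples of $k(B_0),k(B_1)$. Then $B_0u=0$ and $\|B_1u\|=\|B_1(u+v)\|<\sigma\|u\|$. So $\|Bu\|<\sigma\|u\|$ for all $B$ between $B_0$ and $B_1$, and $u^Tk(B)$ never vanishes on that segment. It follows that $u^Tv\ge0$. Then $\|u+v\|\ge\|u\|$, a contradiction.

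*Arc length.* For $z,z'\in Z=H^{-1}(q)$, write $z\preceq z'$ if $z'-z\in\mathcal C$. This relation is closed and total, and it is antisymmetric by (12). It is transitive by a classical connectedness argument (see [13]). Indeed, if $z_1\prec z_2\prec z_3\prec z_1$, the set $\{z\in Z:z_2\prec z\prec z_1\}$ is open and closed in $Z$. It contains $z_3$ but not $z_1$, contrary to Lemma 3.1.

Each order interval $[z,z']$ is a retract of $Z$, so it is connected. It is compact by (12). Each piece meets $Z$ in a closed convex subset of a line. This subset is connected, so it contains the order interval between any two of its points.

If $z\prec z'$, then $z$ is not isolated in $[z,z']$. Hence some piece contains $z$ and a later point of $[z,z']$. Move to the last point of that piece in $[z,z']$, and repeat. No piece is used twice, so $[z,z']$ is a polygonal arc with at most $J$ edges. By two applications of (12), each edge has length at most $\kappa^2\|z-z'\|$. The signed arc length $\ell(z,z')$ from $z$ to $z'$ is therefore additive and satisfies

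$$\|z-z'\|\le|\ell(z,z')|\le R_0\|z-z'\|,\qquad R_0=J\kappa^2 . \tag{13}$$

*Stability of arc length.* Let $\tilde Z=H^{-1}(\tilde q)$, with signed arc length $\tilde\ell$, and let $\delta=2\|q-\tilde q\|/\sigma$. Call $z\in Z$ and $\tilde z\in\tilde Z$ *partners* if $\|z-\tilde z\|\le\delta$. By Lemma 3.1, every point of either set has a partner. If $a\preceq b$ have partners $\tilde a,\tilde b$, then

$$\tilde\ell(\tilde a,\tilde b)\ge\|b-a\|-4\kappa R_0\delta .$$

This is clear when $\tilde a\preceq\tilde b$. Otherwise (12) bounds both $\|b-a\|$ and $\|\tilde a-\tilde b\|$ by $2\kappa\delta$, and (13) gives the inequality.

Summing over the edges of $[z,z']$, we get $\tilde\ell(\tilde z,\tilde z')\ge\ell(z,z')-4J\kappa R_0\delta$ whenever $\ell(z,z')\ge0$. We may exchange the two endpoints, and also the two sets. It follows that, for all partners,

$$|\ell(z,z')-\tilde\ell(\tilde z,\tilde z')|\le4J\kappa R_0\delta . \tag{14}$$

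*The selection.* For $u\in Z$, put

$$U_\pm(u)=\max_{z\in Z}\big(\pm\ell(u,z)-2R_0\|z\|\big),\qquad W=(U_--U_+)/2 .$$

By (13) the maxima are attained, and by additivity the maximizers $z_\pm$ can be taken independent of $u$. Additivity also gives $W(u')-W(u)=\ell(u,u')$. Since $U_+(z_+)=-2R_0\|z_+\|\le U_-(z_+)$, we have $W(z_+)\ge0$. Similarly $W(z_-)\le0$. So $W$ has exactly one zero on $Z$, which we call $g(q)$. For $q=0$, (13) gives $U_\pm(0)=0$, and thus $g(0)=0$.

Let $\tilde u$ be a partner of $g(q)$. By (14), the corresponding function on $\tilde Z$ satisfies $|\tilde W(\tilde u)|\le(4J\kappa R_0+2R_0)\delta$. Since $\|g(\tilde q)-\tilde u\|\le|\tilde W(\tilde u)|$, we obtain

$$\|g(q)-g(\tilde q)\|\le(1+2R_0+4J\kappa R_0)\delta\le7J^2\kappa^3\delta .\qquad∎$$

**Theorem 6.1** Let $M,N$ have the row P-property, with $\operatorname{rank}[M,N]=m$. Then

$$L(M,N)\le\begin{cases}1/\sigma,&m=n,\\ 16\sqrt n\,\kappa/\sigma,&m=n-1,\\ 2^{2n+11}\sqrt n\,\kappa^4/\sigma,&m=n-2.\end{cases}$$

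Proof: Lemma 3.1 covers $m=n$. For $m<n$, we use homogeneity to remove one variable.

First, $F$ has a zero of norm one. The maps $F_\lambda(w)=(1-\lambda)Mw+\lambda F(w)$, $0\le\lambda\le1$, are positively homogeneous and $(\sigma,\Lambda)$-regular, and $F_0$ has a nontrivial kernel. If $F_\lambda(w)=0$ and $\|w\|=1$, Lemma 3.1 gives a zero of $F_{\lambda'}$ within distance $4\kappa|\lambda-\lambda'|$ of $w$. This zero is nonzero when $|\lambda-\lambda'|<1/(4\kappa)$. After finitely many steps, we reach $\bar w$ with $F(\bar w)=0$ and $\|\bar w\|=1$.

Put $r=1/(4\kappa\sqrt n)$, and write $F(w)=Nw+(M-N)w^+$. For each $i$ with $|\bar w_i|>r$, replace $w_i^+$ by $w_i$ if $\bar w_i>0$, and by $0$ otherwise. The resulting map $\tilde F$ agrees with $F$ on the ball of radius $r$ about $\bar w$.

Every $A$ in the convex hull of the linear parts of $\tilde F$ belongs to $\mathcal A$ and satisfies

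$$\|A\bar w\|=\|A\bar w-F(\bar w)\|\le2\Lambda r\sqrt n=\sigma/2 .$$

So for each unit vector $\mu$, the projection of $A^T\mu$ onto $\bar w^\perp$ has norm at least $\sigma/2$. Hence $H(u)=\tilde F(\bar w+u)$ is $(\sigma/2,\Lambda)$-regular on the $(n-1)$-dimensional space $\bar w^\perp$. It has at most $2^n$ pieces, and $H(0)=0$.

By Lemmas 3.1 and 6.1, $H$ has an $L_1$-Lipschitz right inverse $g$ with $g(0)=0$. Here $L_1=2/\sigma$ if $m=n-1$, and $L_1=224\cdot4^n\kappa^3/\sigma$ if $m=n-2$. Define $s(0)=0$ and

$$s(q)=\lambda\big(\bar w+g(q/\lambda)\big),\qquad\lambda=L_1\|q\|/r\quad(q\ne0).$$

Since $\|g(q/\lambda)\|\le r$, we have $F(s(q))=q$. For $q,q'$ with corresponding numbers $\lambda,\lambda'$, the triangle inequality and $r\le1/4$ give

$$\|s(q)-s(q')\|\le L_1\|q-q'\|+(1+2r)|\lambda-\lambda'|\le\frac{2L_1}r\|q-q'\| .$$

Substituting the values of $r$ and $L_1$ completes the proof. ∎

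Thus, among pairs with $m=n-2$, $\Lambda\le C$ and $\sigma\ge c/m$, with the constants of Theorem 5.1, the largest value of $L(M,N)$ is $2^{\Theta(n)}$. With one more equation and the same bounds on $\Lambda$ and $\sigma$, it is $O(n^{5/2})$.

## REFERENCES

[1] H. Li and H. Zhou, "A damped Guass-Newton method for the generalized linear complementarity problem".

[2] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems", SIAM J. Control Optim., vol. 25, pp. 583-595, 1987.

[3] X. Chen and S. Xiang, "Perturbation bounds of P-matrix linear complementarity problems", SIAM J. Optim., vol. 18, pp. 1250-1265, 2007.

[4] B. H. Pourciau, "Analysis and optimization of Lipschitz continuous mappings", J. Optim. Theory Appl., vol. 22, pp. 311-351, 1977.

[5] A. V. Arutyunov, A. F. Izmailov and S. E. Zhukovskiy, "Continuous selections of solutions for locally Lipschitzian equations", J. Optim. Theory Appl., vol. 185, pp. 679-699, 2020.

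[6] C. Chen, X. Li and R.-C. Li, "Solutions for underdetermined generalized absolute value equations", arXiv:2405.16172, 2024.

[7] M. P. Denkowski, "On Yomdin's version of a Lipschitz implicit function theorem and the geometry of medial axes", arXiv:1610.07905, version of 2024.

[8] W. T. Gowers and J. Long, "The length of an s-increasing sequence of r-tuples", arXiv:1609.08688, 2016.

[9] V. Klee, R. Ladner and R. Manber, "Signsolvability revisited", Linear Algebra Appl., vol. 59, pp. 131-157, 1984.

[10] M. Telgarsky, "Benefits of depth in neural networks", Proc. 29th Conference on Learning Theory, pp. 1517-1539, 2016.

[11] F. Facchinei and J. Soares, "A new merit function for nonlinear complementarity problems and a related algorithm", SIAM J. Optim., vol. 7, pp. 225-247, 1997.

[12] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[13] E. Michael, "Topologies on spaces of subsets", Trans. Amer. Math. Soc., vol. 71, pp. 152-182, 1951.
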